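# A one-identity proof that information loss in feedforward networks requires a W-motif

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit networks in which layers of Bayesian agents relay estimates of a parameter that only the first layer measures. Stolarczyk, Bhardwaj, Bassler, Ma and Josić proved that information can be lost in such a network only if it contains a pattern called a W-motif. We give a simpler proof, valid for any number of layers and any measurement variances. A single identity equates a sum of squared errors in an agent's weights to a sum in which only W-motifs contribute. The same identity shows that a W-motif is harmless when the agent receiving it can isolate the shared input.

## 1. Introduction

Most of what we know reaches us secondhand, and the people who inform us have often consulted the same sources. When are their summaries as good as the original evidence? Can we tell by looking only at who listens to whom?

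Early work on rational social learning showed that private information can be lost when agents see only each other's discrete choices (Banerjee, 1992; Bikhchandani et al., 1992). With Gaussian measurements and real-valued reports, Bayesian updating becomes linear algebra (Mossel et al., 2010), and the difficulty lies in the double counting of shared sources. Eyster and Rabin (2014) showed how rational agents subtract a shared source that they observe, and Hamdi and Krishnamurthy (2013) characterized the graphs on which double counting can be removed in their protocol. Dasaratha and He (2019) quantified the loss when shared sources are hidden. Related questions arise for networks of least-squares learners (Kearns et al., 2025; Bateni et al., 2026).

Here we consider the main theorem of Stolarczyk et al. (2017): a feedforward network loses no information unless two agents in one layer draw on sets of measurements that intersect without being nested. Their proof, the only one we know of, is constructive. It treats pairs of estimates, and then general collections, by comparison with a fictitious agent who sees the raw measurements. It selects the estimates with maximal support, shows that these supports form a partition, and assembles the optimal estimate from them. This settles the three-layer case, and an induction gives the rest.

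We keep their induction hypothesis, and their observation that the sets of measurements are nested or disjoint when there is no W-motif. We replace the rest of the argument by one identity, Eq. (A.2), which is read off from the agents' update rule. No subfamily of estimates is selected, no partition is formed, and no variances are compared. We do not even use the fact that the ideal estimate is optimal.

The idea is visible in the basic example of Stolarczyk et al. Take three measurements of unit variance, and an agent who receives $\frac12(x_1+x_2)$ and $\frac12(x_2+x_3)$. Its estimate puts weights $(\frac14,\frac12,\frac14)$ on the measurements and has variance $\frac38$. Subtracting this variance from each weight leaves

$$d=\left(-\tfrac18,\ \tfrac18,\ -\tfrac18\right).$$

These excess weights sum to zero over $\{1,2\}$ and over $\{2,3\}$, but not over the intersection $\{2\}$. We will see that if they also summed to zero over intersections, they would all vanish. Without a W-motif, intersecting two sets produces no new nonempty set, so this happens automatically.

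## 2. The Model

We use the model of Stolarczyk et al. (2017). Finitely many agents are arranged in $n$ layers, and every edge leads from one layer to the next. We write $b\to a$, and call $b$ an **informant** of $a$, if $b$ sends its estimate to $a$. The last layer holds one agent, whose informants are all the agents of layer $n-1$.

First-layer agent $i$ reports its measurement $x_i\sim\mathcal N(s,\sigma_i^2)$ of an unknown $s\in\mathbb R$. The measurements are independent, and their precisions $w_i=\sigma_i^{-2}$ are positive and finite. The graph and the precisions are known to everyone, and the prior on $s$ is flat. All covariances are taken with $s$ fixed.

**Input Sets.** Let $g(a)$ be the set of first-layer agents with a directed path to $a$. Thus $g(i)=\{i\}$ in the first layer, and $g(a)=\bigcup_{b\to a}g(b)$ in later layers. Agents with $g(a)=\emptyset$ carry no information and are ignored.

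**Individual Estimates.** An agent $a$ beyond the first layer receives a Gaussian vector with mean $s\mathbf 1$ and some covariance matrix $R$. It reports the maximum-likelihood estimate

$$\hat s_a=\sum_{b\to a}\beta_b\,\hat s_b,\qquad \beta=v\,R^{-1}\mathbf 1,\qquad v=\frac1{\mathbf 1^{\mathrm T}R^{-1}\mathbf 1}, \tag{2.1}$$

where $\beta$ and $v$ depend on $a$. This is the update rule (2.5) of Stolarczyk et al. The $\beta_b$ sum to one, so every $\hat s_a$ is a linear combination of the $x_i$, $i\in g(a)$, with coefficients summing to one.

Eq. (2.1) gives $R\beta=v\mathbf 1$, that is,

$$\operatorname{Cov}(\hat s_a,\hat s_b)=v\qquad\text{for every } b\to a. \tag{2.2}$$

These are the classical first-order conditions of generalized least squares (Aitken, 1935).

If $R$ is singular, the agent applies Eq. (2.1) to a maximal linearly independent set of received estimates and gives the others weight zero. An omitted estimate is a linear combination of the retained ones, with coefficients that sum to one (set every $x_i=1$). Hence Eq. (2.2) still holds for all informants.

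## 3. Results

A network is **ideal** if its final estimate equals

$$\hat s_{\text{ideal}}=\frac{\sum_i w_ix_i}{\sum_i w_i},$$

the estimate of an observer who sees every measurement. Similarly, we call an agent $a$ **lossless** if

$$\hat s_a=\frac1{\tau_a}\sum_{i\in g(a)}w_ix_i,\qquad\text{where}\quad \tau_a=\sum_{i\in g(a)}w_i. \tag{3.1}$$

### 3.1. Networks without W-Motifs

**Definition 1.** Two agents $b,c$ in the same layer form a **W-motif** if the sets $g(b)\setminus g(c)$, $g(b)\cap g(c)$ and $g(c)\setminus g(b)$ are all nonempty.

Stolarczyk et al. define the motif as a submatrix $\left(\begin{smallmatrix}1&1&0\\0&1&1\end{smallmatrix}\right)$, up to column order, of a path matrix from the first layer. The rows of that matrix are the indicator vectors of the sets $g(b)$ in one layer, so the two definitions agree.

**Theorem 1** (Stolarczyk et al., 2017). *Suppose that each agent outside the last layer is an informant of some agent. If no two agents form a W-motif, the network is ideal.*

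The proof is in Appendix A. Informally, we compare the weight that an agent places on $x_i$ with the target value $vw_i$. When the informants are lossless, Eq. (2.2) says that the differences sum to zero over each informant's input set. A weighted sum of their squares expands into sums over pairwise intersections of these sets. Only a W-motif can contribute a nonzero term.

### 3.2. Sufficient Conditions for Resolving W-Motifs

Some ideal networks do contain W-motifs, and the proof suggests a reason. Write $\mathbf 1_S$ for the indicator vector of a set $S$ of first-layer agents.

**Definition 2.** An agent $a$ **resolves** a W-motif formed by two of its informants $b,c$ if $\mathbf 1_{g(b)\cap g(c)}$ is a linear combination of the vectors $\mathbf 1_{g(e)}$, $e\to a$.

The simplest case is an informant whose input set is exactly $g(b)\cap g(c)$. This is the mechanism of the "shield" of Eyster and Rabin (2014).

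**Corollary 1.** *Suppose that each agent outside the last layer is an informant of some agent. If every agent resolves all W-motifs formed by its informants, the network is ideal.*

The proof is in Appendix B.

**Example.** Consider three layers, with three first-layer agents and second-layer input sets $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. Any two second-layer agents form a W-motif. However,

$$\mathbf 1_{\{2\}}=\tfrac12\left(\mathbf 1_{\{1,2\}}+\mathbf 1_{\{2,3\}}-\mathbf 1_{\{1,3\}}\right),$$

and likewise for $\{1\}$ and $\{3\}$. The final agent resolves all three motifs, so the network is ideal for any precisions. This is the network that Stolarczyk et al. use to show that the converse of Theorem 1 fails.

## 4. Conclusion

We derived the W-motif theorem directly from the linear equations that define each agent's weights. The technique is a standard one in least squares: a residual is shown to vanish by pairing it with itself. Here that pairing expands over pairwise intersections of input sets, which explains why the obstruction involves only two agents.

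The layers serve only to order the induction and to ensure that the informants of an agent belong to a common layer. The same proof therefore applies to any finite directed acyclic graph whose sources make the measurements. If the informants of each agent have pairwise nested or disjoint input sets, then every agent is lossless.

## Appendix A. Proof of Theorem 1

We show by induction on the layer that every agent is lossless. This suffices, because every first-layer agent has a path to the final agent. First-layer agents are lossless, so consider a later agent $a$ whose informants are lossless. With $\beta$ and $v$ as in Eq. (2.1), write

$$\hat s_a=\sum_{i\in g(a)}\alpha_ix_i,\qquad d_i=\alpha_i-vw_i,\qquad d(S)=\sum_{i\in S}d_i .$$

The $x_i$ are independent with variances $1/w_i$, so Eq. (3.1) for an informant $b$ gives $\operatorname{Cov}(\hat s_a,\hat s_b)=\tau_b^{-1}\sum_{i\in g(b)}\alpha_i$. Thus Eq. (2.2) reads

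$$d\big(g(b)\big)=0\qquad\text{for every } b\to a. \tag{A.1}$$

Comparing coefficients of $x_i$ in $\hat s_a=\sum_{c\to a}\beta_c\hat s_c$ gives

$$\frac{d_i}{w_i}+v=\sum_{c\to a:\ i\in g(c)}\frac{\beta_c}{\tau_c}.$$

Fix an informant $b$, multiply by $d_i$, and sum over $i\in g(b)$. The term containing $v$ drops out by Eq. (A.1), leaving

$$\sum_{i\in g(b)}\frac{d_i^2}{w_i}=\sum_{c\to a}\frac{\beta_c}{\tau_c}\;d\big(g(b)\cap g(c)\big). \tag{A.2}$$

Since $b$ and $c$ do not form a W-motif, $g(b)\cap g(c)$ is one of $\emptyset$, $g(b)$, $g(c)$. By Eq. (A.1), the right side of Eq. (A.2) is zero. Hence $d_i=0$ on every $g(b)$, and so on their union $g(a)$. The weights $\alpha_i=vw_i$ sum to one, so $v=1/\tau_a$ and $a$ is lossless. ∎

## Appendix B. Proof of Corollary 1

In Appendix A, the absence of W-motifs was used only to obtain $d(g(b)\cap g(c))=0$ for informants $b,c$ of $a$. Suppose instead that $b,c$ form a W-motif that $a$ resolves, say $\mathbf 1_{g(b)\cap g(c)}=\sum_{e\to a}\lambda_e\mathbf 1_{g(e)}$. Then Eq. (A.1) gives

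$$d\big(g(b)\cap g(c)\big)=\sum_{e\to a}\lambda_e\,d\big(g(e)\big)=0,$$

and the rest of the proof is unchanged. ∎

## References

Aitken, A.C., 1935. On least squares and linear combination of observations. *Proceedings of the Royal Society of Edinburgh* 55, 42–48.

Banerjee, A.V., 1992. A simple model of herd behavior. *Quarterly Journal of Economics* 107, 797–817.

Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M., Taherijam, S., 2026. Optimal networks for agentic information aggregation. arXiv:2609.35537.

Bikhchandani, S., Hirshleifer, D., Welch, I., 1992. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy* 100, 992–1026.

Dasaratha, K., He, K., 2019. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116, revised 2026.

Eyster, E., Rabin, M., 2014. Extensive imitation is irrational and harmful. *Quarterly Journal of Economics* 129, 1861–1898.

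Hamdi, M., Krishnamurthy, V., 2013. Removal of data incest in multi-agent social learning in social networks. arXiv:1309.6687.

Kearns, M., Roth, A., Ryu, E., 2025. Networked information aggregation via machine learning. arXiv:2507.09683.

Mossel, E., Olsman, N., Tamuz, O., 2010. Efficient Bayesian learning in social networks with Gaussian estimators. arXiv:1002.0747.

Stolarczyk, S., Bhardwaj, M., Bassler, K.E., Ma, W.J., Josić, K., 2017. Loss of information in feedforward social networks. *Journal of Complex Networks*, doi:10.1093/comnet/cnx032. Our numbering and our description of their proof follow arXiv:1609.09529.
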